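# The Storage Capacity of the Dilute Hopfield Model at Small Connectivity: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

We consider the Hopfield model with $N$ neurons and $m\sim\alpha pN$ random patterns, each bond being kept with probability $p$. A pattern counts as stored if, for some $\delta<1/2$, the Hamming sphere of radius $\delta N$ around it lies extensively higher in energy than the lowest configuration inside. Letting first $N\uparrow\infty$ and then $p\downarrow0$, we prove that the critical load is $\alpha_c(p)=1-(96p)^{1/4}(1+o(1))$. The upper bound is explicit and holds for every $p\in(0,1]$. The lower bound uses the recent theorem that the zero-temperature Parisi measure of the Sherrington–Kirkpatrick model has full support. When barriers are measured from the pattern itself, as by Bovier and Gayrard, we replace their constant $0.027$ by $0.087$ whenever $pN\uparrow\infty$, and by $0.3$ if in addition $p\le10^{-3}$.

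**KEY WORDS:** Hopfield model; dilution; energy barriers; cavity method; Parisi formula.

## 1. INTRODUCTION

An associative memory stores patterns as valleys of an energy function, and its capacity is the number of patterns at which these valleys disappear. In Hopfield's model [12] all pairs of neurons interact. Large networks realize only a small fraction $p$ of the possible connections, which leads to the Hamiltonian

$$H_N(\sigma)=-\frac1{pN}\sum_{i,j=1}^N\sum_{\mu=1}^m\varepsilon_{ij}\xi_i^\mu\xi_j^\mu\sigma_i\sigma_j,\qquad\sigma\in\{-1,1\}^N \tag{1.1}$$

Here the $\xi_i^\mu$ are symmetric signs, the $\varepsilon_{ij}=\varepsilon_{ji}$ are Bernoulli variables of mean $p$, and all are independent.

For $p=1$ the replica method predicts a capacity of $0.138N$ [3], and Newman [16] proved a lower bound linear in $N$ (see also refs. 9 and 23). Bovier and Gayrard [4] showed that about $0.027pN$ patterns are surrounded by extensive barriers if $p\ge c(\ln N/N)^{1/2}$ with $c$ large enough. They left the question of upper bounds open. Löwe and Vermet [15] reached $p$ of order $\ln N/N$, with a constant of about $0.03$.

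Much larger values are expected. Sompolinsky [22] argued that dilution acts as an additional Sherrington–Kirkpatrick (SK) interaction, and Watkin and Sherrington [24] predicted the capacity $pN$ in the limit of extreme dilution. This prediction reflects the vertical ferromagnetic boundary of the SK model, which Pei [21] has established at positive temperature. For fixed $p>0$, replica symmetric phase diagrams were computed by Canning and Naef [5].

We determine the capacity for small fixed $p$, including its leading correction. This correction is singular and is governed by replica symmetry breaking. We have found neither its exponent nor its coefficient in the literature.

Following ref. 4, let $\mathscr S(\sigma,\delta)$ be the Hamming sphere of radius $[\delta N]$ about $\sigma$, and let $h_N(\sigma,\delta)$ be the minimum of $H_N$ on it. The depth of the valley enclosed by this sphere is

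$$\Delta_N(\sigma,\delta)=h_N(\sigma,\delta)-\min_{0\le\delta'\le\delta}h_N(\sigma,\delta') \tag{1.2}$$

An event has *overwhelming probability* if its probability is at least $1-e^{-cN}$ for some $c>0$ and all large $N$. Finally, define $\bar\alpha(p)$ by

$$\frac1{\bar\alpha(p)}=\min_{0<\theta\le1}\Big(1-p+\frac p{\theta^2}\Big)J(\theta),\qquad J(\theta)=1-2\theta+\tfrac12(9\theta)^{2/3} \tag{1.3}$$

Our main result is the following.

**Theorem 1.** Fix $p\in(0,1]$ and $\alpha>0$, and let $m/pN\to\alpha$.

(i) If $\alpha>\bar\alpha(p)$, then for every $\varepsilon>0$, with overwhelming probability,
$$\Delta_N(\xi^\mu,\delta)\le\varepsilon N\quad\text{for all }\mu\le m\text{ and all }\delta\le1/2$$
Moreover, $\bar\alpha(p)<1$, and $\bar\alpha(p)=1-(96p)^{1/4}+O(p^{3/8})$ as $p\downarrow0$.

(ii) For every $C_0>96$ there is $p_0>0$ with the following property. If $p\le p_0$ and $\alpha\le1-(C_0p)^{1/4}$, then there are $\delta\in(0,1/2)$ and $\varepsilon>0$ such that, with overwhelming probability,
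$$\Delta_N(\xi^\mu,\delta)\ge\varepsilon N\quad\text{for all }\mu\le m$$

In particular, the supremum $\alpha_c(p)$ of the loads for which the conclusion of (ii) holds satisfies

$$\lim_{p\downarrow0}\frac{1-\alpha_c(p)}{p^{1/4}}=96^{1/4} \tag{1.4}$$

**Remark.** Probabilities refer to graph and patterns jointly. Markov's inequality converts them into the iterated form used in ref. 4.

**Remark.** The correction matters even for very sparse networks, since $\bar\alpha(10^{-5})\approx0.87$. Close to the critical load, the sphere constructed in (ii) has overlap $1-2\delta$ of order $p^{3/16}$ with the pattern.

In refs. 4 and 16 the barrier is measured from $H_N(\xi^\mu)$ rather than from the bottom of the valley. That criterion is stricter, so part (i) applies to it but part (ii) does not. For it we prove in Theorem 2 that $0.087pN$ patterns are stored whenever $pN\uparrow\infty$, and $0.3pN$ if also $p\le10^{-3}$.

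Several ingredients are due to others. The device of keeping finitely many binary patterns and making the rest Gaussian is used by Ali *et al.* [2] to compute the free energy at $p=1$. Our cavity computations rest on Panchenko's theory [18, 19]. Part (ii), and only this part, uses the full support theorem of the recent preprint of H.-B. Chen [7] (see also ref. 17), which builds on work of Lopatto [14]. Gaps in a Parisi measure are excluded in refs. 14 and 21 through the shape of the self-consistency function, and Lemma 8 uses a local argument of that kind. The underlying weak-field scaling goes back to Parisi and Toulouse [20] and was proved at positive temperature by Pei [21].

Section 2 reduces Theorem 1 to two propositions on a partly Gaussian model. These are proved in Sections 3 and 4. Section 5 contains Theorem 2, and Section 6 treats other distributions of the bonds.

## 2. PROOF OF THEOREM 1

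Put $q_\mu(\sigma)=\xi^\mu\cdot\sigma/N$ and $K_{ij}=\sum_\mu\xi_i^\mu\xi_j^\mu$. Up to a term independent of $\sigma$, the function $-H_N/2N$ equals

$$U(\sigma)=\frac12\sum_{\mu\le m}q_\mu^2+\frac1{pN^2}\sum_{i<j}(\varepsilon_{ij}-p)K_{ij}\sigma_i\sigma_j \tag{2.1}$$

Set
$$\kappa^2=\frac{m(1-p)}{pN},\qquad a=\frac mN$$
Let $S(\sigma)=(2N)^{-1/2}\sum_{i,j}g_{ij}\sigma_i\sigma_j$ be an SK Hamiltonian. For $k\le m$ let $G$ be an $M\times N$ standard Gaussian matrix, where $M=m-k$. With $S$, $G$ and $\xi$ independent, define

$$U_k(\sigma)=\frac12\sum_{\nu\le k}q_\nu^2+\frac{|G\sigma|^2}{2N^2}+\frac\kappa NS(\sigma),\qquad e_k(\delta)=\mathbb E\max_{\mathscr S(\xi^1,\delta)}U_k \tag{2.2}$$

We often linearize squares by $\frac12|q|^2=\max_x(x\cdot q-\frac12|x|^2)$. The matrices $\xi$, $G$ and $(g_{ij})$ have norm $O(\sqrt N)$, in every $L^r$ and with overwhelming probability. Hence $x$ may be confined to a ball $|x|\le C$, and flipping $\eta N$ spins changes $U_k$ by $O(\sqrt\eta)$. In particular, the functions $e_k$ are asymptotically equicontinuous.

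After linearization our maxima are convex and $O(N^{-1/2})$-Lipschitz in the matrix entries. (We may take $\xi^1=(1,\dots,1)$ by a gauge transformation.) They therefore have sub-Gaussian fluctuations of order $N^{-1/2}$, by Gaussian concentration and Talagrand's inequality for convex functions. Thus, up to $o(1)$, expectations commute with maxima over polynomially many sets or over a bounded finite-dimensional parameter.

**Proposition 1.** Let $p=p(N)$ satisfy $pN\to\infty$, and let $m\to\infty$ with $m=O(pN)$. For every $\eta>0$ and every sufficiently large fixed $k$, with overwhelming probability,
$$\Big|\max_{\mathscr S(\xi^\mu,\delta)}U-e_k(\delta)\Big|\le\eta\quad\text{for all }\mu\le m,\ \delta\in[0,1]$$
If $m$ is constant, the same holds with $k=m$.

*Proof.* By a union bound it suffices to treat $\mu=1$ and one radius. All estimates will be uniform in the radius.

*Step 1.* Let $A_{ij}=K_{ij}^2/m-1$ for $i\ne j$, and $A_{ii}=0$. We claim that
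$$D_1=\frac1{N^2}\sum_{i<j}\frac{|K_{ij}|^3}{(pN)^2},\qquad D_2=\frac{\kappa^2}{N^2}\max_\sigma|\sigma\cdot A\sigma|$$
lie below any given positive number with overwhelming probability.

The variable $D_1$ is bounded by a U-statistic of the independent vectors $(\xi_i^\mu)_{\mu\le m}$. Its kernel is at most $CK_{12}^2/m$ and has mean $O((pN)^{-1/2})$.

Averaging over sets of $n$ sites bounds $D_2$ by the U-statistic with kernel $\kappa^2\max_\sigma|\sigma\cdot A^{(n)}\sigma|/n(n-1)$, where $A^{(n)}$ is the corresponding submatrix. From $A_{ij}=\frac2m\sum_{\mu<\nu}\xi_i^\mu\xi_i^\nu\xi_j^\mu\xi_j^\nu$ we get
$$\mathbb E\operatorname{tr}(A^{(n)})^4\le8n^4/m^2+Cn^3$$
So this kernel has mean $O((pN)^{-1/2}+n^{-1/4})$.

Both kernels have a uniformly bounded exponential moment, because $K_{12}^2/m$ does. The Laplace transform of a U-statistic of order $n$ is at most that of an average of $[N/n]$ independent copies of its kernel [11, Section 5]. Taking $n$ large and fixed proves the claim.

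*Step 2.* Condition on patterns for which $D_1$ and $D_2$ are small. Revealing the $\varepsilon_{ij}$ one at a time gives a martingale for $\max U$. Its increments are at most $|K_{ij}|/pN^2=O(1/N)$, and its total conditional variance is at most $(\kappa^2+D_2)/N$. By Bernstein's inequality, $\max U$ is close to its conditional mean with overwhelming probability.

Replace the maximum by $(\beta N)^{-1}\ln\sum e^{\beta NU}$, at a cost of at most $\beta^{-1}\ln2$. Lindeberg's method, as in ref. 6, replaces the $\varepsilon_{ij}-p$ by Gaussians of the same variance and changes the mean by at most $C\beta^2D_1$. Gaussian interpolation then replaces the second term of (2.1) by $\kappa S/N$, at a cost $C\beta D_2$. Since $\beta$ is arbitrary, the total error is as small as we wish. This finishes the case of constant $m$.

*Step 3.* Linearize $q_2^2,\dots,q_m^2$. The ball $|x|\le C$ is the union, over index sets $I$ of size $k-1$, of the sets
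$$B_I=\{x:\ |x|\le C,\ |x_\mu|\le C/\sqrt k\text{ for }\mu\notin I\}$$
By concentration and symmetry we may keep only $I=\{2,\dots,k\}$.

Replace $B_I$ by an $\eta'$-net contained in it, and the maximum by a free energy at inverse temperature $\beta$. This costs $O(\eta'+\beta^{-1}\ln(1/\eta'))$. Now interpolate the patterns $\mu>k$ along $\sqrt t\,\xi+\sqrt{1-t}\,G$. For $k\ge\beta^2$, varying one binary entry in $[-1,1]$ changes the Gibbs weights by a bounded factor. Approximate integration by parts therefore bounds the $t$-derivative of the mean free energy by
$$C\beta^2\sum_{\mu>k}\mathbb E\langle|x_\mu|^3\rangle=O(\beta^2/\sqrt k)$$
We choose $\eta'$, then $\beta$, then $k$.

Finally, in the Gaussian model the unconstrained maximizer $(x_\mu)_{\mu>k}$ has a uniformly distributed direction. As $M\to\infty$, the constraint $x\in B_I$ can be dropped at a cost $o(1)$. ∎

In the next two propositions, and in Sections 3 and 4, the parameters $\kappa$ and $a$ converge, and the same letters denote their limits. We assume $a>0$.

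**Proposition 2.** Suppose that $(\kappa^2+a/\theta^2)J(\theta)>1$ for all $\theta\in(0,1]$. Then for every $k$,
$$\lim_{N\to\infty}\ \max_{0\le\delta'\le\delta\le1/2}[e_k(\delta')-e_k(\delta)]=0$$

**Proposition 3.** For $C_0>96$ there is $a_0>0$ with the following property. If $a\le a_0$, $\kappa\ge1/4$ and $1-\kappa^2\ge(C_0a)^{1/4}$, then there are $\delta\in(0,1/2)$ and $c>0$ such that for every $k$,
$$\liminf_{N\to\infty}\ \max_{\delta'\le\delta}[e_k(\delta')-e_k(\delta)]\ge c$$

In Theorem 1 we have $\kappa^2=\alpha(1-p)$ and $a=\alpha p$. Propositions 1 and 2 give the first assertion of (i). Since $1-\kappa^2\ge1-\alpha$ and $a\le p$ in (ii), Propositions 1 and 3 give (ii) for $\alpha\ge0.08$. Smaller loads are covered by Theorem 2, whose proof uses only Proposition 1.

It remains to examine (1.3). On $(0,1]$ we have $J(\theta)\ge1+0.16\,\theta^{2/3}$, so $\bar\alpha(p)<1$. Comparison with $\theta=p^{3/8}$ shows that the minimizer is of order $p^{3/8}$. With $z=(9\theta)^{2/3}$ we obtain
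$$\frac1{\bar\alpha(p)}=1+\min_{z>0}\Big(\frac{81p}{z^3}+\frac z2\Big)+O(p^{3/8})=1+(96p)^{1/4}+O(p^{3/8})$$
This proves Theorem 1, given Propositions 2 and 3. ∎

## 3. THE CAVITY EQUATIONS IN A VALLEY

We show that a valley produces a solution of certain scalar equations, and then that these have no solution at high load. From now on $Z$ is an independent standard Gaussian variable, with density $\varphi$. For $y\in\mathbb R^k$ we write $Y_i=\sum_{\nu\le k}y_\nu\xi_i^\nu$ and $Y=Y_1$.

We first recall the standard perturbation. Consider a Gibbs measure on pairs $(\sigma,x)$ with $|x|\le C$. For replicas $\ell,\ell'$ put $R_{\ell\ell'}=\sigma^\ell\cdot\sigma^{\ell'}/N$ and $Q_{\ell\ell'}=x^\ell\cdot x^{\ell'}$. Add to the exponent

$$N^{2/3}\Big(t_0|x|^2+\sum_{\nu\le k}t_\nu q_\nu\Big)+N^{1/3}\sum_{n\ge1}2^{-n}t_n'g_n(\sigma,x) \tag{3.1}$$

The $g_n$ are independent centered Gaussian processes with covariances $(w_nR+(1-w_n)Q/C^2)^{j_n}$. Here $(w_n,j_n)$ enumerates $(\mathbb Q\cap[0,1])\times\mathbb N$ with $j_n\le n$.

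In our two applications the logarithm of the partition function has fluctuations $O(\sqrt N)$. Then, for parameters $t_\nu,t_n'\in[1,2]$ outside a set of vanishing product measure, every subsequential limit in law has the following properties [18, Chapters 2 and 3; 19].

- **(P1)** The variables $|x|^2$ and $q_\nu$ are constant.
- **(P2)** Given the overlaps of $n$ replicas, $(R_{1,n+1},Q_{1,n+1})$ is chosen uniformly among the pairs $(R_{1\ell},Q_{1\ell})$, $2\le\ell\le n$, and an independent copy of $(R_{12},Q_{12})$.
- **(P3)** Off the diagonal, $R$ and $Q$ are nonnegative, nondecreasing Lipschitz functions of $R+Q$. The latter array is ultrametric and is a weak limit of overlap arrays of finite Ruelle cascades.

The perturbation changes free energies by $o(N)$. By the inequalities of Markov and Jensen, events of exponentially small Gibbs probability remain negligible.

**Lemma 4.** Suppose that the conclusion of Proposition 2 fails for some $k$. Then there are $y\in\mathbb R^k$ with $y_1>0$, numbers $v>0$ and $\theta\in(0,1]$, and a function $u\in C_b^1(\mathbb R)$ such that $X=Y+\sqrt vZ$ satisfies

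$$\mathbb E\,\xi_1^\nu u(X)=y_\nu\ \ (\nu\le k),\qquad\mathbb E\,u'(X)=1-\theta,\qquad\Big(\kappa^2+\frac a{\theta^2}\Big)\mathbb E\,u(X)^2\le v \tag{3.2}$$

*Proof. Step 1: a Gibbs measure inside the valley.* By equicontinuity there are fixed $\delta'<\delta<1/2$ and $\varepsilon>0$ with $e_k(\delta')\ge e_k(\delta)+\varepsilon$ along a subsequence. Put $q_*=1-2\delta$ and
$$\Psi(q)=\tfrac12\sum_{\nu\le k}q_\nu^2-D(q_*-q_1)_+^2$$
Consider the measure on $\{-1,1\}^N\times\{x\in\mathbb R^M:|x|\le C\}$ with density proportional to

$$\exp\beta\big[N\Psi(q)+\kappa S(\sigma)+x\cdot G\sigma-N|x|^2/2\big] \tag{3.3}$$

For large $C$ the cutoff has an exponentially small effect. Without it, the marginal of $\sigma$ is the Gibbs measure of $U_k-D(q_*-q_1)_+^2$, and $x-G\sigma/N$ is an independent centered Gaussian vector with covariance $(\beta N)^{-1}I$.

Choose $D$ so large that, with overwhelming probability, this penalized function is at most $e_k(\delta)+\varepsilon/2$ on $\{q_1\le q_*\}$. This is possible by the $O(\sqrt\eta)$ continuity of $U_k$. For large fixed $\beta$, the set $\{q_1\le q_*\}$ then has exponentially small mass. Also, up to errors tending to zero in $L^1$,

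$$x^1\cdot G\sigma^1/N=Q_{11}-a/\beta,\qquad x^2\cdot G\sigma^1/N=Q_{12} \tag{3.4}$$

These facts persist when we remove the spin $\sigma_N$ and add (3.1). Pass to a subsequence along which this cavity system has a limit satisfying (P1)–(P3). Let $s$ and $y_\nu$ be the limits of $|x|^2$ and $q_\nu$. Then $y_1\ge q_*>0$, and so $\nabla\Psi(y)=y$.

*Step 2: the Gaussian patterns.* Integrate by parts in $G$ in (3.4). For any continuous function $F$ of $R_{12}+Q_{12}$ we get, in the limit,

$$s-a/\beta=\beta(s-\mathbb ER_{12}Q_{12}) \tag{3.5}$$

$$\mathbb EFQ_{12}=\beta\,\mathbb EF\,(Q_{12}+sR_{12}-2R_{13}Q_{23}) \tag{3.6}$$

Write $\bar R=\mathbb ER_{12}$, $\bar Q=\mathbb EQ_{12}$ and $\theta=1-\beta(1-\bar R)$. By (P2), $2\mathbb ER_{13}Q_{23}=\mathbb ER_{12}Q_{12}+\bar R\bar Q$. Subtracting (3.6) with $F=1$ from (3.5) gives
$$\beta(s-\bar Q)\,\theta=a$$
Since $\bar Q\le s$ and $\bar R\le1$, it follows that $\theta\in(0,1]$.

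Let $R_0$ and $Q_0$ be the smallest points in the supports of $R_{12}$ and $Q_{12}$. By (P3) we can take $F\ge0$, supported within $\eta$ of $R_0+Q_0$, with $\mathbb EF=1$. Where $F\ne0$, ultrametricity gives $(R_{13}-R_0)(Q_{23}-Q_0)=O(\eta)$. Expanding this product and using (P2),
$$2\mathbb EFR_{13}Q_{23}=R_0\bar Q+Q_0\bar R+O(\eta)$$
As $\eta\downarrow0$, (3.6) becomes $Q_0=(1-\theta)Q_0+aR_0/\theta$. Hence

$$v:=\kappa^2R_0+Q_0=(\kappa^2+a/\theta^2)R_0 \tag{3.7}$$

*Step 3: the last spin.* Restore $\sigma_N$, also in (3.1), so that all sites play the same role. The covariance and the deterministic part of (3.1) change by $O(N^{-1/3})$, which does not affect limits of Gibbs averages. Up to negligible terms, the exponent gains
$$\beta\sigma_N\big(Y_N+z(\sigma,x)\big)$$
where $z$ is an independent Gaussian process with covariance $\kappa^2R+Q$. The resulting averages are continuous functionals of the law of the overlap array [18, Section 1.3]. We may thus compute them on approximating cascades whose lowest level is $(R_0,Q_0)$.

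On such a cascade, with weights $\pi_\omega$, we have $z_\omega=\sqrt vZ+z'_\omega$, where $Z$ is common to all leaves. Put
$$u(t)=\mathbb E\,\frac{\sum_\omega\pi_\omega\sinh\beta(t+z'_\omega)}{\sum_\omega\pi_\omega\cosh\beta(t+z'_\omega)}$$
Given $X=Y_N+\sqrt vZ$, the mean of $\sigma_N$ is $u(X)$, and the mean of $\beta(1-\sigma_N^1\sigma_N^2)$ is $u'(X)$.

By the invariance of cascades under tilting [18, Chapter 4], the branching level of two replicas keeps its law and is independent of $X$. Given $X$ and this level, $\sigma_N^1$ and $\sigma_N^2$ each have mean $u(X)$. They are independent and identically distributed once the fields on the common branch are also given. By Jensen's inequality, their product has conditional mean at least $u(X)^2$.

Symmetry between sites gives
$$\mathbb E\langle\xi_N^\nu\sigma_N\rangle=\mathbb E\langle q_\nu\rangle,\qquad\mathbb E\langle F\sigma_N^1\sigma_N^2\rangle=\mathbb E\langle FR_{12}\rangle$$
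The functions $u$ are bounded in $C^2$ uniformly in the cascade, so we may pass to a limit $u$. The first identity, and the second with $F=1$, give the two equalities in (3.2). The functions $F$ of Step 2 give $\mathbb Eu(X)^2\le R_0$, which by (3.7) is the inequality. Finally $R_0\ge\mathbb Eu(X)^2\ge y_1^2$, so $v>0$. ∎

The next lemma needs no further information about $u$.

**Lemma 5.** The relations (3.2), with $y_1,v,\theta>0$, imply $(\kappa^2+a/\theta^2)J(\theta)\le1$.

*Proof.* Put $w=X-u(X)$, $\xi=\xi_1^1$, $\lambda=y_1/\sqrt v$ and $T=(\kappa^2+a/\theta^2)^{-1}-1+2\theta$. Gaussian integration by parts gives $\mathbb EXu(X)=|y|^2+v(1-\theta)$. Consequently

$$\mathbb Ew^2\le v(T-\lambda^2),\qquad\mathbb E\,w\,(Z-\xi/\lambda)=\sqrt v\,\theta \tag{3.8}$$

The variable $w$ depends on $(\xi,Z)$ only through $W=\lambda\xi+Z$, and
$$\mathbb E[Z-\xi/\lambda\mid W]=d(W),\qquad d(t)=t-(\lambda+\lambda^{-1})\tanh\lambda t$$
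By the Cauchy–Schwarz inequality, $\theta^2\le(T-\lambda^2)\,\mathbb Ed(W)^2$.

The error formula for the trapezoidal rule says that, for $f\in C^3$,

$$\mathbb Ef'(\lambda\xi)-\lambda^{-1}\mathbb E\,\xi f(\lambda\xi)=\tfrac13\lambda^2f'''(t)\quad\text{for some }|t|\le\lambda \tag{3.9}$$

For $f(t)=\mathbb Ed(t+Z)$ the left side is $\mathbb Ed(W)(Z-\xi/\lambda)=\mathbb Ed(W)^2$. The Fourier transform of $\cosh^{-2}$ is positive, so that of $f'''$ is nonnegative. Hence
$$f'''(t)\le f'''(0)=2\lambda(1+\lambda^2)\,\mathbb E\frac{Z\tanh\lambda Z}{\cosh^2\lambda Z}\le2\lambda^2(1+\lambda^2)\,\mathbb E\frac{Z^2}{1+\lambda^2Z^2}\le2\lambda^2$$
where the last step is Jensen's inequality. We conclude that
$$\theta^2\le\tfrac23\lambda^4(T-\lambda^2)\le\tfrac8{81}T^3$$
Thus $T\ge\frac12(9\theta)^{2/3}$, which is the assertion. ∎

Lemmas 4 and 5 prove Proposition 2.

## 4. EXISTENCE OF VALLEYS UP TO THE CRITICAL LOAD

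For $y\in\mathbb R^k$ and $s\ge0$ let
$$E_N(y,s)=\frac1N\,\mathbb E\max_{\sigma,\ |x|^2=s}\Big\{S(\sigma)+x\cdot G\sigma+\sum_iY_i\sigma_i\Big\}$$
The Gaussian part has covariance $N(R^2/2+RQ)$, which is not convex. We complete the square. Let $\tilde E_N$ be defined in the same way, with the additional independent Gaussian term $(N/2)^{1/2}\sum_{\mu,\nu}g'_{\mu\nu}x_\mu x_\nu$. The covariance becomes $N(R+Q)^2/2$, that of an SK Hamiltonian in the $N+M$ spins $(\sigma,\sqrt Nx)$. The extreme values of the new term are $\pm N(\sqrt a\,s+o(1))$. Together with Jensen's inequality this gives

$$E_N\le\tilde E_N\le E_N+\sqrt a\,s+o(1) \tag{4.1}$$

The error in (4.1) will turn out to be smaller than the barrier.

To describe the limit of $\tilde E_N$, let $\gamma:[-s,1)\to[0,\infty)$ be nondecreasing and right-continuous. Let $\Phi=\Phi_\gamma$ solve

$$\partial_t\Phi+\tfrac12\Phi''+\tfrac12\gamma(t)(\Phi'^2-1)=0,\qquad\Phi(1,z)=|z| \tag{4.2}$$

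where primes denote derivatives in $z$. This is the usual Parisi solution minus $\frac12\int_t^1\gamma$.

For bounded $\gamma$, the solution is even, convex and 1-Lipschitz in $z$, and comparison gives $|z|\le\Phi(t,z)\le|z|+\sqrt{1-t}$. It follows that
$$\|\Phi_\gamma-\Phi_{\tilde\gamma}\|_\infty\le\sqrt\eta+\tfrac12\int_{-s}^{1-\eta}|\gamma-\tilde\gamma|$$
Thus $\Phi_\gamma$ extends to all $\gamma$, integrable or not, and is continuous under a.e. convergence of $\gamma$. By interior parabolic regularity, for $t\le t'<t''<1$ its $z$-derivatives of each positive order are bounded in terms of $t''-t'$ and $\gamma(t'')$. They too depend continuously on $\gamma$.

For $L>0$ put $L(t)=L+\int_{-s}^t\gamma$, and define

$$\mathcal Q(\gamma,L)=\mathbb E\Phi(-s,Y)+\frac12\int_{-s}^1(1-t)\gamma\,dt+\frac{sL}2+\frac a2\int_{-s}^1\frac{dt}{L(t)} \tag{4.3}$$

Let $\mathcal E(y,s)=\inf\mathcal Q$. Then $\mathcal E(y,0)=\inf\mathcal P_y$, where
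$$\mathcal P_y(\gamma)=\mathbb E\Phi(0,Y)+\tfrac12\int_0^1(1-t)\gamma\,dt$$
Since $\partial_t\Phi\le\gamma/2$, we have

$$\mathcal Q\ge\mathcal P_y+\frac{sL}2+\frac a2\int_{-s}^1\frac{dt}{L(t)},\qquad\mathcal P_y\ge\mathcal P_0\ge\frac12\int_0^1(1-t)\gamma\,dt \tag{4.4}$$

In the other direction, extend any $\gamma$ on $[0,1)$ by zero and take $L=\sqrt a$. This gives

$$\mathcal E(y,s)\le\mathbb E\Phi_\gamma(0,Y+\sqrt sZ)+\tfrac12\int_0^1(1-t)\gamma\,dt+\sqrt a\,(\tfrac12+s) \tag{4.5}$$

**Lemma 6.** We have $\tilde E_N(y,s)\to\mathcal E(y,s)$. The function $\mathcal E+\sqrt a\,s$ is continuous and convex in $(y,\sqrt s)$.

*Proof.* Shift time so that $\gamma$ is defined on $[0,1+s)$. Let $\Pi f$ be the value at time $0$ of the solution of $\partial_t\psi+\frac12(\psi''+\gamma\psi'^2)=0$ with terminal value $f$. For $f(z)=z^2/2\ell$ and $L=\ell-\int\gamma>0$, the solution is $z^2/2L(t)+\frac12\int_t^{1+s}dt'/L(t')$. Hence

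$$\mathcal Q=\mathbb E\,\Pi[\,|z|\,](Y)+a\,\Pi[z^2/2\ell](0)+\frac{\ell s}2-\frac12\int_0^{1+s}t\gamma\,dt \tag{4.6}$$

*Upper bound.* The covariance is convex and the self-overlap equals $1+s$. So Guerra's interpolation [10] applies for step functions $\gamma$, and we let $\beta\uparrow\infty$ in it. At the decoupled end put $\zeta=\sqrt Nx$ and use
$$\max_{|\zeta|^2=Ns}z\cdot\zeta\le|z|^2/2\ell+N\ell s/2$$
The recursion then factorizes over coordinates and yields (4.6). General $\gamma$ are reached by approximation from below.

*Lower bound.* We use the scheme of Aizenman, Sims and Starr [1], in the form of ref. 18, Chapter 3. We may assume $s>0$, because $\tilde E_N$ is locally Lipschitz in $\sqrt s$, uniformly in $N$, and $\mathcal E(y,s)\ge\mathcal E(y,0)$. We may also assume that $a=M_0/N_0$ is rational and $M=aN$, because $\tilde E_N$ increases with $M$ and $\mathcal E$ is concave in $a$.

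Give each $\zeta_\mu$ the measure $\varphi(\zeta)d\zeta$ on $[-K,K]$, where $aK^2>s$. Replace the constraint on $x$ by the term $N\pi(|x|^2)$, with $\pi(s')=-D(s'-s)^2$. The mean free energy at inverse temperature $\beta$, divided by $\beta N$, is at most $\tilde E_N+\beta^{-1}\ln2$ plus an error that vanishes as $D\uparrow\infty$.

Add (3.1), and compare the systems of sizes $(N,M)$ and $(N+N_0,M+M_0)$. Each new spin feels a Gaussian field of covariance $R+Q$. The change of normalization is a field of covariance $N_0(R+Q)^2/2$. If $s'$ is the limit of $|x|^2$, the penalty changes by
$$\pi'(s')\sum_{\rm new}\zeta_\mu^2+N_0[\pi(s')-s'\pi'(s')]+o(1)$$
Put $\ell=-2\pi'(s')$. By concavity the bracket is at least $\ell s/2$.

By (P1) and (P3), the limiting increment divided by $\beta N_0$ is therefore at least the right side of (4.6), evaluated at $\gamma(t)=\beta\,\mathbb P[R_{12}+Q_{12}\le t]$, with two changes. The time horizon is $1+s'$, and $z^2/2\ell$ is replaced by
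$$f_K(z)=\beta^{-1}\ln\int_{-K}^Ke^{\beta(z\zeta-\ell\zeta^2/2)}\varphi(\zeta)\,d\zeta$$
Energies are $O(N)$, and each neighborhood of $|x|^2=s$ has reference measure at least $e^{-CN}$. Hence $D(s'-s)^2\le C(\beta,K)$. Changing the horizon to $1+s$ costs $C(\beta,K)|s'-s|$, uniformly in $\ell$, and this disappears as $D\uparrow\infty$.

The resulting functional of $(\gamma,\ell)$, with $\gamma\le\beta$, is continuous, coercive in $\ell$ because $aK^2>s$, and increasing in $K$. By compactness its minimum converges, as $K\uparrow\infty$, to the infimum of its limit. That limit is obtained by monotone convergence in the control representation of $\Pi$ [13]. With $\ell'=\ell+1/\beta$ we have $f_\infty(z)=z^2/2\ell'-\ln(\beta\ell')/2\beta$. So the limit is infinite unless $L=\ell'-\int\gamma>0$, and in that case it is at least
$$\mathcal Q(\gamma,L)-\frac s{2\beta}-\frac a{2\beta}\ln\big(\beta L+\beta^2(1+s)\big)$$
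Since $\mathcal Q\ge sL/2$, letting $\beta\uparrow\infty$ proves the lower bound.

For the last assertion write $x=\sqrt s\,e$ with $|e|=1$. After adding $\sqrt a\,s$, the function being maximized is affine in $(y,\sqrt s)$, apart from a multiple of $s$ whose coefficient is at least $-o(1)$. ∎

By (4.4), Helly's theorem and Fatou's lemma, $\mathcal P_y$ has a minimizer. So does $\mathcal Q$ when $s>0$, since (4.4) also keeps $L$ away from $0$ and $\infty$. We need the optimality conditions (compare refs. 8 and 13).

Let $dX_t=\gamma\Phi'(t,X_t)dt+dB_t$ with $X_{-s}=Y$, and put $\Gamma(t)=\mathbb E\Phi'(t,X_t)^2$. With all derivatives of $\Phi$ evaluated at $(t,X_t)$, Itô's formula gives

$$\Gamma'=\mathbb E\Phi''^2,\qquad\frac d{dt}\mathbb E\Phi''=-\gamma\Gamma' \tag{4.7}$$

On an interval where $\gamma$ is constant it also gives

$$\Gamma'''=\mathbb E\big[(\Phi'''')^2-12\gamma\Phi''\Phi'''^2+6\gamma^2\Phi''^4\big] \tag{4.8}$$

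Stationarity in $L$ reads

$$s=a\int_{-s}^1L(t)^{-2}dt \tag{4.9}$$

Using this, the first variation in $\gamma$ is $\frac12\int g\,\delta\gamma\,dt$, where
$$g(t)=\Gamma(t)+a\int_{-s}^tL(t')^{-2}dt'-(t+s)$$
Regard $d\gamma$ as a measure, with an atom $\gamma(-s)$ at $-s$. Moving mass from a point $t'$ of its support to any $t\in[-s,1)$ shows that $\int_t^{t'}g\ge0$. Therefore

$$g(t')=0,\quad g'(t')\le0\quad\text{if }t'>-s;\qquad g(t')\le0\quad\text{if }t'=-s \tag{4.10}$$

The same holds for $\mathcal P_y$, with $s=0$ and $g=\Gamma-t$.

On integrable $\gamma$, the functional $\mathcal P_0$ is the zero-temperature Parisi functional of the SK model. We quote two results about it.

> Among integrable $\gamma$, the functional $\mathcal P_0$ has a unique minimizer $\gamma_*$ [8, Theorem 4]. The support of $d\gamma_*$ is all of $[0,1)$ [7, Theorem 1.3].

Write $\Phi_*=\Phi_{\gamma_*}$, $P_*=\mathcal P_0(\gamma_*)$ and $b=-\Phi_*''''(0,0)$.

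**Lemma 7.** (i) We have $\inf\mathcal P_0=P_*$ over all $\gamma$, and $\mathcal P_0(\gamma_n)\to P_*$ implies $\gamma_n\to\gamma_*$ a.e. Moreover, $\Phi_*''(0,0)=1$.

(ii) For every $\gamma$ we have $\Phi'''(0,z)<0$ for $z>0$, and $\Phi''''(0,0)<0$. In particular, $b>0$.

*Proof.* (i) Let $\gamma$ minimize $\mathcal P_0$ without the integrability condition. By (4.10), $\Gamma(t)=t$ on the support of $d\gamma$. For $t$ in this support, Fubini's theorem and (4.7) give
$$\int_0^t\gamma\,dt'=\int_0^t\gamma\,d\Gamma\le\Phi''(0,0)$$
Hence $\gamma$ is integrable and equals $\gamma_*$. The convergence follows by compactness and lower semicontinuity. For $\gamma_*$ we have $\Gamma(t)\equiv t$, so $\Phi_*''(0,0)^2=\Gamma'(0)=1$.

(ii) The function $w=-\Phi'''$ vanishes at $z=0$ and solves
$$\partial_tw+\tfrac12w''+\gamma\Phi'w'+3\gamma\Phi''w=0$$
For bounded $\gamma$ and terminal value $\beta^{-1}\ln\cosh\beta z$, the maximum principle gives $w\ge0$ on $z>0$. This passes to the limit. Since $\Phi'(1/2,\cdot)$ is bounded and not constant, $w(1/2,\cdot)\not\equiv0$. The strong maximum principle and Hopf's lemma now give the two strict inequalities. ∎

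Define
$$\mathcal F(y,s)=\mathcal E(y,s)-\frac\kappa2(|y|^2+s),\qquad\mathcal G(y)=\sup_{s\ge0}\mathcal F(y,s),\qquad\mathcal V(h)=\sup_k\ \sup_{y\in\mathbb R^k:\,y_1=h}\mathcal G(y)$$
A scalar first argument means that $k=1$. We may assume $y_\nu\ge0$, and we put
$$w_\nu=y_\nu^2,\qquad\rho=|y|^2,\qquad\tau=1-\kappa^2$$

In the next lemma, asymptotic notation refers to a sequence of parameters with $\tau\downarrow0$ and $0<a\le\tau^4$. The dimension $k$ may vary along the sequence. This is harmless, since $\mathbb E|Y|^n\le C_n\rho^{n/2}$ for all $k$.

Lemma 7 gives $\Phi_*(0,z)-\Phi_*(0,0)\le z^2/2-cz^4/(1+z^2)$. From (4.5), Jensen's inequality and (4.4) we obtain

$$\mathcal F(y,s)\le P_*-\frac{c(\rho+s)^2}{1+\rho+s}+o(1)(1+\rho+s),\qquad\mathcal F(y,0)\ge P_*-\frac\rho2 \tag{4.11}$$

**Lemma 8.** Let $0<\rho\to0$, and let $s$ maximize $\mathcal F(y,\cdot)$. Then $s=o(\tau)$, the function $\mathcal F$ is differentiable at $(y,s)$, and there is $\theta>0$ such that

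$$\tau+2\theta\sim\frac a{\theta^2}+\frac12(3b\rho)^{2/3} \tag{4.12}$$

$$\frac{\partial\mathcal F}{\partial w_\nu}=-\frac\theta2+\Big(\frac b6+o(1)\Big)w_\nu \tag{4.13}$$

uniformly over those $\nu$ with $w_\nu>0$.

*Proof.* By (4.11), a maximizer exists and $s\to0$. It is positive, because (4.4) gives, for small $s$,
$$\mathcal E(y,s)-\mathcal E(y,0)\ge\inf_{L>0}\Big[\frac{sL}2+\frac a{4(L+C)}\Big]\ge\sqrt{as/2}-Cs$$
Let $(\gamma,L)$ minimize $\mathcal Q$. By (4.4), (4.5) and Lemma 7, $\gamma\to\gamma_*$ a.e. on $[0,1)$. Hence $(\Phi'',\Phi''',\Phi'''')$ tends to $(1,0,-b)$ at any sequence of points tending to the origin.

Let $t_1$ be the smallest point in the support of $d\gamma$. Since $g(-s)=\mathbb E\Phi'(-s,Y)^2>0$, (4.10) gives $t_1>-s$. Since $\gamma_*$ is strictly increasing, $t_1\to0$.

We claim that $t_1$ is eventually not isolated in the support. Otherwise the next support point $t_2$ also tends to zero, for the same reason. On $(t_1,t_2)$ the function $L(t)^{-2}$ is convex, and $\Gamma'''\to b^2$ uniformly by (4.8). So $g'$ is strictly convex there. It is nonpositive at both ends, hence negative inside. This contradicts $g(t_1)=g(t_2)=0$.

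Thus $g(t_1)=g'(t_1)=0$. With $v=t_1+s$ and $X=Y+\sqrt vZ$, this says

$$\mathbb E\Phi'(t_1,X)^2=v(1-a/L^2),\qquad\mathbb E\Phi''(t_1,X)^2=1-a/L^2 \tag{4.14}$$

In particular, $a/L^2\to0$.

Put $u(z)=\Phi'(-s,z)=\mathbb E\Phi'(t_1,z+\sqrt vZ)$, $\chi=\mathbb Eu'(Y)$ and $c_n=\mathbb E[u^{(n)}(Y)^2]$. Expanded in Hermite polynomials of $Z$, the left sides of (4.14) are $\sum c_nv^n/n!$ and $\sum c_{n+1}v^n/n!$. The tails are controlled by the identity $\sum_nc_{n+j}v^n/n!=\mathbb E[\Phi^{(j+1)}(t_1,X)^2]$. We obtain
$$c_0=\tfrac12c_2v^2+\tfrac13c_3v^3+O(v^4),\qquad1-a/L^2=c_1+c_2v+\tfrac12c_3v^2+O(v^3)$$
Since $u$ is odd, Taylor's formula gives
$$c_0\sim\rho,\qquad c_1=\chi^2+O(\rho^2),\qquad c_2=O(\rho),\qquad c_3\to b^2$$
Hence $\rho\sim b^2v^3/3$, and

$$1-a/L^2=\chi^2+\tfrac12(3b\rho)^{2/3}(1+o(1)) \tag{4.15}$$

Because $\gamma$ vanishes near $-s$, we may keep $(\gamma,L)$ fixed and vary $(y,s)$. Then $\mathcal Q$ is a smooth function touching $\mathcal E$ from above. By the convexity in Lemma 6, $\mathcal E$ is differentiable at $(y,s)$ and has the same gradient. The equation $\partial_s\mathcal F=0$ becomes $\chi+L+a/L=\kappa$.

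Put $\theta=\kappa-\chi=L+a/L$. Then $\theta\sim L$ and $\theta\to0$, and (4.15) is (4.12). Next,
$$\frac{\partial\mathcal F}{\partial w_\nu}=\frac{\mathbb E\,\xi_1^\nu u(Y)}{2y_\nu}-\frac\kappa2$$
Applying (3.9) conditionally on the other signs gives (4.13).

Finally, $a/\theta^2=O(\tau)$. Indeed, this follows from $a\le\tau^4$ if $\theta\ge\tau$, and from (4.12) otherwise. For each $\eta>0$, the number $L(\eta)$ stays bounded away from zero. So (4.9) gives $s\le(\eta+s)O(\tau)+C_\eta a$, and therefore $s=o(\tau)$. ∎

*Proof of Proposition 3.* It suffices to find $0<h<h'$ and $s\ge0$ with

$$\mathcal F(h',s)-\sqrt a\,s>\mathcal V(h) \tag{4.16}$$

To see this, put
$$V_N(h)=\max_{\delta\in[0,1]}\big[e_k(\delta)-\tfrac12(1-2\delta-\kappa h)^2\big]$$
Linearization and concentration give
$$\kappa^{-1}V_N(h)=\sup_{y_1=h,\ s\ge0}\Big[E_N(y,s)-\frac\kappa2(|y|^2+s)\Big]+o(1)$$
By (4.1), Lemma 6 and (4.16), we have $V_N(h')\ge V_N(h)+c$ for large $N$, with $c>0$ independent of $k$. Let $\delta'$ be optimal for $V_N(h')$, up to $o(1)$. Then $1-2\delta'>\kappa h$, since otherwise $V_N(h)\ge V_N(h')-o(1)$. Define $\delta\in(0,1/2)$ by $1-2\delta=\kappa h$. Then $\delta'<\delta$ and
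$$e_k(\delta')+o(1)\ge V_N(h')\ge V_N(h)+c\ge e_k(\delta)+c$$
as required.

By compactness it is enough to prove that (4.16) holds eventually along any sequence of admissible parameters with $a\to0$ and $\kappa\to\kappa_0\in[1/4,1]$.

*Case 1: $\kappa_0=1$.* Put
$$r=\frac{(2\tau)^{3/2}}{3b},\qquad h^2=(3/4)^{3/2}r$$
The last term of (4.12) is then $\tau(\rho/r)^{2/3}$. Choose $y$ with $y_1=h$ and $\mathcal G(y)\ge\mathcal V(h)-r^3$. By (4.11), $|y|\to0$.

We deform $y$ in three stages. The function $\mathcal G$ is locally Lipschitz and is touched from below by $\mathcal F(\cdot,s)$. So its derivative along each of the following paths is given almost everywhere by (4.13).

(a) If $\rho\ge2r$, then (4.12) gives $\theta\ge c\rho^{2/3}\gg\rho$, and all the derivatives (4.13) are negative. We may therefore shrink $y_2,\dots,y_k$ until $\rho\le2r$ without decreasing $\mathcal G$.

(b) Let $\omega=\rho-h^2$. Follow the path $w_1(t)=h^2+t\omega$, $w_\nu(t)=(1-t)w_\nu$ for $\nu\ge2$, with $0\le t\le1$. The terms $-\theta/2$ cancel, and $\sum_{\nu\ge2}w_\nu^2\le\omega^2$. Hence
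$$\mathcal G(\sqrt\rho)-\mathcal G(y)\ge\frac b6\int_0^1\big[\omega(h^2+t\omega)-(1-t)\omega^2\big]dt-o(\omega r)\ge\frac b7\,\omega h^2$$

(c) Now $k=1$. Write $w_1=rz^3$, with $z$ near $\sqrt3/2$. By (4.12), $a/\theta^2\ge\tau(1-z^2-o(1))$. Since $a\le\tau^4/C_0$, (4.13) yields

$$\tau^{-3/2}\frac{d\mathcal G}{dw_1}\ge\frac{\sqrt2}9z^3-\frac1{2\sqrt{C_0(1-z^2)}}-o(1) \tag{4.17}$$

At $z=\sqrt3/2$, that is, at $w_1=h^2$, the right side is $96^{-1/2}-C_0^{-1/2}-o(1)$. As $C_0>96$, there are fixed $\eta,c>0$ such that $d\mathcal G/dw_1\ge cr$ on $[h^2,(1+2\eta)h^2]$.

Take $h'^2=\max\{\rho,(1+2\eta)h^2\}$. If $\omega\ge\eta h^2$, stage (b) gains a fixed multiple of $r^2$. Otherwise stage (c) does. Thus $\mathcal G(h')\ge\mathcal V(h)+c'r^2$. For the maximizing $s$ at $h'$, Lemma 8 gives $\sqrt a\,s=o(\tau^3)=o(r^2)$. This proves (4.16).

*Case 2: $\kappa_0<1$.* The convex function $\mathcal E(h,0)$ does not depend on $a$. Let $\gamma_h$ minimize $\mathcal P_h$. As $h\to0$, Lemma 7 gives $\gamma_h\to\gamma_*$ and
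$$\mathcal E(h,0)-P_*\ge\Phi_{\gamma_h}(0,h)-\Phi_{\gamma_h}(0,0)\sim h^2/2$$
So $\mathcal E(h,0)-\kappa_0h^2/2$ attains its maximum at some $h'>0$.

Put $\phi(z)=\Phi_{\gamma_{h'}}(0,z)-\kappa_0z^2/2$. The convex function $\mathcal E(\cdot,0)$ is touched from above at $h'$ by $h\mapsto\mathcal P_h(\gamma_{h'})$, so $\phi'(h')=0$. By Lemma 7(ii), the odd function $\phi'$ is strictly concave on $[0,\infty)$. Hence $\phi$ is maximal exactly at $\pm h'$.

Let $h=h'/2$. The points $z+h$ and $z-h$ cannot both be maximizers, and $\phi$ decreases quadratically at infinity. Therefore
$$\tfrac12[\phi(z+h)+\phi(z-h)]\le\phi(h')-c(1+z^2)\quad\text{for all }z$$
Use $\gamma_{h'}$ in (4.5) and average first over $\xi_1^1$. For all $s$ and all $y$ with $y_1=h$ we get
$$\mathcal F(y,s)\le\mathcal F(h',0)-c(1+\rho-h^2+s)+o(1)(1+\rho+s)$$
Thus (4.16) eventually holds with $s=0$. ∎

## 5. BARRIERS ABOVE THE ENERGY OF THE PATTERNS

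We now turn to the criterion of refs. 4 and 16. The following theorem has the same conclusion as Theorem 1 of ref. 4, under weaker hypotheses on both $p$ and $m$.

**Theorem 2.** Let $p=p(N)$ satisfy $pN\to\infty$. Suppose either that $m\le0.087pN$, or that $p\le10^{-3}$ and $m\le0.3pN$. Then there are $\delta\in(0,1/2)$ and $\varepsilon>0$ such that, with overwhelming probability,
$$h_N(\xi^\mu,\delta)>H_N(\xi^\mu)+\varepsilon N\quad\text{for all }\mu\le m$$

**Remark.** The first constant is uniform in $p$. For $p=1$ alone, larger values are reported in refs. 9 and 23.

*Proof.* Passing to subsequences, we may assume that $m$ is constant or tends to infinity. By Proposition 1 it suffices to bound $e_k(\delta)-e_k(0)$ by a negative constant independent of $k$. Note that $e_k(0)=(1+a)/2+o(1)$.

Take $\xi^1=(1,\dots,1)$, and linearize the other squares in (2.2) with variables $y$ (where $y_1=0$) and $x$. Fix $y$ and $|x|$, and put $t^2=|y|^2+|x|^2$. For any $\kappa_0\ge\kappa$, the Sudakov–Fernique inequality allows us to replace $\kappa S(\sigma)+x\cdot G\sigma$ by
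$$(\kappa_0^2+|x|^2)^{1/2}\,g\cdot\sigma+\sqrt N\,g'\cdot x$$
with standard Gaussian vectors $g,g'$. Indeed, the variances of increments increase by at least $N\kappa^2(1-R)^2+2N(1-R)(|x|^2-Q)\ge0$. With $X_i=Y_i+(\kappa_0^2+|x|^2)^{1/2}g_i$ we obtain

$$e_k(\delta)-e_k(0)\le-2\delta(1-\delta)+\sup_{y,|x|}\Big\{\frac1N\,\mathbb E\max_{\mathscr S(\xi^1,\delta)}\sum_iX_i\sigma_i-\frac12(t-\sqrt a)^2\Big\}+o(1) \tag{5.1}$$

In the first case take $\kappa_0=\kappa$ and $\delta=0.01$. For a set $I$ of $[\delta N]$ sites and $\lambda>0$, Jensen's inequality gives
$$\exp\Big(-\frac\lambda{|I|}\sum_{i\in I}X_i\Big)\le\frac1{|I|}\sum_{i\le N}e^{-\lambda X_i}$$
Moreover, $\mathbb Ee^{-\lambda X_i}\le e^{\lambda^2(\kappa^2+t^2)/2}$. Optimizing in $\lambda$ bounds the first term in the braces by $\ell(\kappa^2+t^2)^{1/2}+o(1)$, where $\ell=2\delta(2\ln(1/\delta))^{1/2}<0.0607$. Since $\kappa^2+a=m/pN$,
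$$(\kappa^2+t^2)^{1/2}\le\sqrt{0.087}+|t-\sqrt a|$$
The supremum in (5.1) is thus at most $\ell\sqrt{0.087}+\ell^2/2<0.01975$, while $2\delta(1-\delta)=0.0198$.

In the second case take $\kappa_0=\sqrt{0.3}$ and $\delta=\mathbb P[Z>1]$. The first term in the braces is at most $\mathbb E|X_1+\kappa_0|-\kappa_0(1-2\delta)$. In law, $X_1$ is $\kappa_0Z$ plus an independent symmetric variable of variance $t^2$. The even part of $z\mapsto\mathbb E|\kappa_0+z+\kappa_0Z|$ has second derivative
$$\frac{2\varphi(1)}{\kappa_0}\,e^{-z^2/2\kappa_0^2}\cosh(z/\kappa_0)\le\frac{2\varphi(1)}{\kappa_0}<0.89$$
So that first term is at most $2\kappa_0\varphi(1)+0.445t^2$. As $a\le3\cdot10^{-4}$, the supremum is at most $2\kappa_0\varphi(1)+4.1a<0.2664$, while $2\delta(1-\delta)>0.2669$. ∎

## 6. GENERALIZATIONS

The law of the bonds entered only in Step 2 of Proposition 1, through its boundedness and its moments. Let the $\varepsilon_{ij}$, $i<j$, be independent with any fixed law on $[0,1]$ of mean $p>0$. The same step then leads to (2.2) with
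$$\kappa^2=\frac{m(1-\hat p)}{\hat pN},\qquad\hat p=\frac{p^2}{\mathbb E\varepsilon_{12}^2}$$
Theorem 1 therefore holds with $\hat p$ in place of $p$.

As observed in ref. 4, choosing $\varepsilon_{ij}$ and $\varepsilon_{ji}$ independently amounts to using their average in the Hamiltonian. For Bernoulli bonds this gives $\hat p=2p/(1+p)$. With $N\uparrow\infty$ first and then $p\downarrow0$, the capacity of that Hamiltonian is
$$2pN\big[1-(192p)^{1/4}(1+o(1))\big]$$

Two questions remain open here. Our compactness argument gives no numerical value for $p_0$. Also, we have confined the transition to a window of width $o(p^{1/4})$, but have not shown that it occurs at a single load for each fixed $p$.
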